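# The Fittest Group in the Long Run: Identification of Concordance Effects under Arbitrary Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concordance effects in factorial survival designs are usually truncated at a common time horizon and estimated under independent censoring. We determine what the data say about the untruncated effects when follow-up differs between groups and dropout may depend on survival in any way. Although the effects are quadratic in the survival functions, the set of effect vectors compatible with the data is convex up to its relative boundary. Its support function is explicit and gives sharp bounds for every contrast. These results hold whenever the censoring intervals are pairwise nested or disjoint, and they allow for ties. For four or more groups, no other family of intervals guarantees convexity. We deduce bootstrap confidence regions and tests for main and interaction effects. Apart from boundary cases, the tests are consistent against every alternative that any valid test can detect.

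## 1 Motivation and Introduction

Survival studies with crossed factors need effect measures that make sense without a model for the hazards. Building on Brunner et al. (2017), Dobler and Pauly (2020) proposed the probability $\tilde p_i$ that a member of group $i$ outlives a draw from the unweighted mixture of all $d$ groups, with ties counted half. Because follow-up is finite, they then truncate all survival times at a horizon $\tau$ and infer the resulting effects $p_i$ instead. Emura et al. (2024) extended this analysis from independent censoring to censoring with a specified copula.

Truncation declares all survivors tied, so it changes the hypotheses. A group may lead at time $\tau$ and still be inferior in the long run. Moreover, neither independence nor a particular copula can be checked from the data. We therefore ask: *which vectors $\tilde{\mathbf p}=(\tilde p_1,\dots,\tilde p_d)'$ are compatible with what is observed?* Factorial hypotheses constrain several contrasts at once, so the whole set is needed.

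Existing bounds mostly concern one quantity at a time. Peterson (1976) bounded a single survival function. Two-sample Mann–Whitney bounds were given for missing data by Zeng et al. (2024) and for binned data by Xu and Tan (2026), among others. With two groups and no further restrictions, one places the unobserved deaths as late as possible in one group and as early as possible in the other. With more groups this fails, because the same unobserved time enters several comparisons with opposite signs.

The closest work is that of Komiyama and Matsuda (2026), who overcame this difficulty for the truncated C-index of one prediction model. They obtain its sharp bounds under arbitrarily dependent right-censoring, for continuous event times and risk scores. Their key step bounds the contribution of pairs of censored subjects by a sum of individual terms. Lemma 1a) below is a version of that idea for nested intervals and tied data.

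For a scalar parameter, the endpoints determine the identified set up to its boundary. For a vector, even sharp bounds on all linear combinations only determine the closed convex hull. In our problem, the hull arising from finitely many observations is related to the permutahedra of series-parallel orders studied in scheduling theory (von Arnim et al., 1990; Queyranne and Wang, 1991). However, mixing two orderings makes the groups dependent, whereas $\tilde{\mathbf p}$ compares *independent* survival times. Such comparisons obey nonlinear constraints (Steinhaus and Trybuła, 1959), so there is no general reason for the hull to be filled.

We prove that it is filled under every right-censoring mechanism, and we give its support function in closed form. We also characterize all censoring patterns with this property: either there are at most three groups, or no two censoring intervals cross. To our knowledge, neither the joint identified set nor this characterization has been obtained before.

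Section 2 introduces the model and a linear majorant for contrasts. The main results are in Section 3, and Section 4 turns them into confidence regions and tests. Examples and a discussion follow in Sections 5 and 6. The Appendix contains the proofs.

## 2 The set-up

Let $T_1,\dots,T_d$, $d\ge2$, be independent survival times in $(0,\infty)$ with possibly discontinuous survival functions $S_i$, and put $\bar S=\frac1d\sum_iS_i$. We write $f^\pm$ for the mean of the left and right limits of $f$, $\Delta f$ for its jump, and $x^+=\max(x,0)$. The *untruncated concordance effects* are

$$
\tilde p_i=1-E\,\bar S^\pm(T_i)=\frac12+\frac1{2d}\sum_{j\ne i}E\operatorname{sgn}(T_i-T_j).\tag{1}
$$

The truncated effects $p_i$ are obtained by replacing each $T_i$ with $T_i\wedge\tau$.

Instead of $T_i$ we learn a random set $I_i$ that contains it. This set is either a singleton or an open interval $(a,b)$ with $0\le a<b\le\infty$. Let $\pi_i$ be its law and $\boldsymbol\pi=(\pi_1,\dots,\pi_d)$. A *completion* of $\boldsymbol\pi$ consists of independent pairs $(I_i,T_i)$ with $I_i\sim\pi_i$ and $T_i\in I_i$ almost surely. The *identified set* is

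$$
\Theta=\Theta(\boldsymbol\pi)=\{\tilde{\mathbf p}:\ \tilde{\mathbf p}\text{ is the effect vector of a completion of }\boldsymbol\pi\}.
$$

We say that $\boldsymbol\pi$ is *carried by* a family $\mathcal J$ of open intervals if every $I_i$ is almost surely a singleton or a member of $\mathcal J$. The family is *laminar* if any two members are nested or disjoint, and we then also call $\boldsymbol\pi$ laminar. Examples are right-censoring, left-censoring, missing outcomes, and times grouped into the cells of a common grid with censoring at grid points.

Our main example is the following *right-censoring model*. The subjects of group $i$ have independent and identically distributed triples

$$
(T_{ik},D_{ik},C_{ik}),\qquad k=1,\dots,n_i,\tag{2}
$$

and the groups are independent. The time $D_{ik}\in[0,\tau_i]$ is the minimum of a dropout time and the end of follow-up $\tau_i<\infty$. It may depend on $T_{ik}$ in any way. The time $C_{ik}$ collects those censoring causes, if any, that are assumed independent of $(T_{ik},D_{ik})$. Its survival function $G_i$ satisfies $G_i(\tau_i-)>0$.

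Put $U_{ik}=T_{ik}\wedge D_{ik}$. Let $I_{ik}=\{U_{ik}\}$ if $T_{ik}\le D_{ik}$, and $I_{ik}=(U_{ik},\infty)$ otherwise. We observe $X_{ik}=U_{ik}\wedge C_{ik}$, the indicator $\delta_{ik}=1\{U_{ik}\le C_{ik}\}$ and, if $\delta_{ik}=1$, the set $I_{ik}$. The setting of Dobler and Pauly (2020) corresponds to $D_{ik}\equiv\tau$, while $C_{ik}\equiv\infty$ assumes no independence at all.

These are independently censored competing risks data, so they identify

$$
K_i(t)=P(U_{i1}\le t,\ T_{i1}\le D_{i1}),\qquad R_i(t)=P(U_{i1}\le t,\ T_{i1}>D_{i1}),
$$

and hence $\pi_i$. Conversely, every completion of $\boldsymbol\pi$ yields a model (2) with the same observable law: take $D=u$ if $I=(u,\infty)$, take $D=\tau_i$ otherwise, and keep the law of $C$. Thus $\Theta$ is exactly what model (2) reveals about $\tilde{\mathbf p}$.

We return to general $\boldsymbol\pi$ and fix $\mathbf c\in\mathbb R^d$. With $k_{ij}(t,s)=(c_i-c_j)\operatorname{sgn}(t-s)$, equation (1) gives

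$$
\mathbf c'\tilde{\mathbf p}=\tfrac12\mathbf c'\mathbf 1_d+\frac1{2d}\sum_{i<j}E\,k_{ij}(T_i,T_j).\tag{3}
$$

A set in an argument of $k_{ij}$ means that the supremum is taken over that set. Define

$$
\psi_i(t)=\sum_{j=1}^dE\,k_{ij}(t,I_j),\qquad
\kappa=\tfrac12\mathbf c'\mathbf 1_d-\frac1{2d}\sum_{i<j}E\,k_{ij}(I_i,I_j).
$$

Both depend only on $\mathbf c$ and $\boldsymbol\pi$. To each completion we attach the number

$$
\ell_{\mathbf c}=\kappa+\frac1{2d}\sum_{i=1}^dE\,\psi_i(T_i).
$$

Unlike (3), it is affine in $(S_1,\dots,S_d)$. We say that a completion has a *$\mathbf c$-inversion* if, for some $i,j$ with $c_i>c_j$,

$$
P(I_i\text{ and }I_j\text{ are open},\ \ T_i,T_j\in I_i\cap I_j,\ \ T_i\le T_j)>0 .
$$

**Lemma 1.** *Let $\boldsymbol\pi$ be laminar.*

*a) Every completion satisfies $\mathbf c'\tilde{\mathbf p}\le\ell_{\mathbf c}$. Equality holds if it has no $\mathbf c$-inversion.*

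*b) If $c_i\ge c_j$, then $\psi_i-\psi_j$ is non-decreasing.*

*c) Each $\psi_i$ has bounded variation and satisfies $\psi_i\le\psi_i^\pm$.*

## 3 Shape of the Identified Set

Maximizing $\ell_{\mathbf c}$ separately for each subject leads to

$$
h(\mathbf c)=\kappa+\frac1{2d}\sum_{i=1}^dE\sup_{t\in I_i}\psi_i(t),\qquad
\mathcal P=\{\mathbf q\in\mathbb R^d:\ \mathbf c'\mathbf q\le h(\mathbf c)\text{ for all }\mathbf c\}.\tag{4}
$$

Our first main result states that these bounds are sharp and that the data impose no further restriction. Here $\operatorname{ri}$ denotes the relative interior.

**Theorem 1.** *If $\boldsymbol\pi$ is laminar, then $\mathcal P$ is a compact convex set with support function $h$, and*

$$
\operatorname{ri}\mathcal P\ \subset\ \Theta\ \subset\ \mathcal P .
$$

*In particular, the sharp bounds for $\mathbf c'\tilde{\mathbf p}$ are $-h(-\mathbf c)$ and $h(\mathbf c)$.*

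Boundary points may be missing from $\Theta$, because an open interval has no first or last point. The proof uses the benchmark distribution $\bar S$. By (1), the effects are affine on any set of completions that share the same $\bar S$. Inversions can be removed by exchanging mass between groups, which leaves $\bar S$ unchanged and, by Lemma 1b), does not decrease $\ell_{\mathbf c}$.

The second main result shows that the laminarity assumption cannot be weakened once there are four groups, as in a $2\times2$ design.

**Theorem 2.** *Let $\mathcal J$ be any family of open intervals. The closure of $\Theta(\boldsymbol\pi)$ is convex for every $\boldsymbol\pi$ carried by $\mathcal J$ if and only if $d\le3$ or $\mathcal J$ is laminar.*

**Remark 1.** Truncation can destroy convexity. There is a right-censoring model with $d=4$ in which the closure of the identified set of $\mathbf p$ is not convex. Under informative dropout, the untruncated effects are thus the more tractable parameter.

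Under right-censoring, (4) simplifies. Let $\mathbf p^U$ be the effect vector (1) of the times $U_{11},\dots,U_{d1}$, and put

$$
A_i(t)=\sum_{j=1}^d\big[(c_i-c_j)K_j(t)+(c_i-c_j)^+R_j(t)\big].
$$

**Corollary 1.** *In model (2),*

$$
h(\mathbf c)=\mathbf c'\mathbf p^U+\frac1d\sum_{i=1}^d\int_{[0,\tau_i]}\Big(\sup_{t\ge u}A_i(t)-A_i^\pm(u)\Big)\,\mathrm dR_i(u).\tag{5}
$$

For step functions with $N$ sorted jumps, (5) is evaluated in $O(dN)$ operations by one running maximum per group. In the setting of Dobler and Pauly (2020), only one jump contributes.

**Corollary 2.** *Let $D_{ik}\equiv\tau$ and $P(T_{i1}=\tau)=0$ for all $i$, and put $s_i=S_i(\tau)$. With unit vectors $\mathbf e_i$,*

$$
\mathcal P=\mathbf p+\frac1{2d}\sum_{i<j}s_is_j\,[-1,1]\,(\mathbf e_i-\mathbf e_j).
$$

*Equivalently, $\mathbf q\in\mathcal P$ if and only if $\sum_iq_i=d/2$ and*

$$
\sum_{i\in B}(q_i-p_i)\le\frac1{2d}\sum_{i\in B}s_i\sum_{j\notin B}s_j\qquad\text{for all }B\subset\{1,\dots,d\}.\tag{6}
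$$

*Moreover, $\mathbf p$ minimizes $\mathbf x\mapsto\sup_{\mathbf q\in\Theta}\|\mathbf q-\mathbf x\|$ for every norm.*

Treating all survivors as tied is therefore the minimax approximation of $\tilde{\mathbf p}$. The polytope in this special case is classical. It appears in Queyranne (1993) and, for equal $s_i$, in Moon's theorem on tournament scores; see Aldous and Kolesnik (2018).

## 4 Inference via Percentile Bootstrap

We now test $H_0:\mathbf C\tilde{\mathbf p}=\mathbf 0$ in model (2), where $\mathbf C\mathbf 1_d=\mathbf 0$ and $\mathbf C$ has rank $r\ge1$. Let $L$ be the row space of $\mathbf C$ and $\mathbf T$ the orthogonal projection onto $L$. Since $\mathcal P$ is convex, $\mathbf 0\notin\mathbf C\mathcal P$ holds exactly if $h(\mathbf c)<0$ for some $\mathbf c\in L$. It therefore suffices to find simultaneous upper confidence bounds for contrasts.

With $N=\sum_in_i\to\infty$, we assume that there is a $t_0<\min_j\tau_j$ such that, for all $i$,

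$$
n_i/N\to\lambda_i>0,\qquad P(X_{i1}=\tau_i)>0,\qquad K_i(t_0)>0.\tag{7}
$$

Let $\widehat G_i$ be the Kaplan–Meier estimator of $G_i$ based on the observable risk sets $\{k:U_{ik}>t,\ C_{ik}\ge t\}$. The Aalen–Johansen estimator $\widehat\pi_i$ puts weight

$$
\omega_{ik}=\frac{\delta_{ik}}{n_i\widehat G_i(X_{ik}-)}
$$

on $I_{ik}$. These weights sum to one as soon as some $X_{ik}$ equals $\tau_i$. This event has probability tending to one, and estimators may be defined arbitrarily outside it. Plugging $\widehat{\boldsymbol\pi}$ into (5) gives $\widehat h$ and $\widehat{\mathcal P}$. A star marks quantities recomputed after resampling subjects with replacement within each group.

Because of the supremum in (5), $h$ need not be a differentiable functional. We avoid this problem with the percentile argument of Zhao et al. (2019), combined with Scheffé's calibration. The argument compares $h^*$ with the unobservable estimator $\check{\mathbf p}$, defined as the effect vector of the distribution functions $\check F_i(t)=\sum_k\omega_{ik}1\{T_{ik}\le t\}$.

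**Lemma 2.** *Assume (7).*

*a) The estimators $\widehat K_i,\widehat R_i$ and $K_i^*,R_i^*$ are uniformly within $O_p(N^{-1/2})$ of $K_i,R_i$.*

*b) We have $\sqrt N(\check{\mathbf p}-\tilde{\mathbf p})\xrightarrow{d}N(\mathbf 0,\boldsymbol\Sigma)$ for some $\boldsymbol\Sigma$. Given all triples (2), $\sqrt N(\check{\mathbf p}^*-\check{\mathbf p})$ has the same limit law in probability.*

*c) We have $\mathbf c'\boldsymbol\Sigma\mathbf c>0$ unless $\mathbf c$ is a multiple of $\mathbf 1_d$.*

Let $z>0$ be such that $z^2$ is the $(1-\alpha)$-quantile of $\chi^2_r$, and let $\Phi$ be the standard normal distribution function. Denote by $u_N(\mathbf c)$ the $\Phi(z)$-quantile of $h^*(\mathbf c)$ given the data, and define

$$
CR_N=\{\mathbf v\in L:\ \mathbf c'\mathbf v\le u_N(\mathbf c)\text{ for all }\mathbf c\in L\}.
$$

**Theorem 3.** *Assume (7).*

*a) We have $\liminf_NP(\mathbf T\tilde{\mathbf p}\in CR_N)\ge1-\alpha$. The coverage probability tends to exactly $1-\alpha$ if all $R_i$ vanish.*

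*b) Uniformly in $\|\mathbf c\|\le1$, both $\widehat h(\mathbf c)$ and $u_N(\mathbf c)$ equal $h(\mathbf c)+O_p(N^{-1/2})$. Consequently, all points of $CR_N$ lie within $O_p(N^{-1/2})$ of $\mathbf T\mathcal P$.*

The exact case in a) shows that the quantile level cannot be lowered in general. Theorem 1 now determines which alternatives can be detected.

**Corollary 3.** *Under (7), the test $\varphi_N=1\{\mathbf 0\notin CR_N\}$ has asymptotic level $\alpha$ for $H_0$, and it is consistent if $\mathbf 0\notin\mathbf C\mathcal P$. If $\mathbf 0\in\operatorname{ri}(\mathbf C\mathcal P)$, every test of asymptotic level $\alpha$ has asymptotic power at most $\alpha$.*

The test rejects as soon as one $\mathbf c\in L$ with $u_N(\mathbf c)<0$ is found, so an incomplete search does not inflate the level. For consistency it is enough to try $\mathbf c=-\widehat{\mathbf v}$, where $\widehat{\mathbf v}$ is the point of the convex set $\mathbf T\widehat{\mathcal P}$ closest to the origin.

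## 5 Examples

**Gain over pairwise bounds.** The obvious alternative to (4) bounds each term of (3) by $E\,k_{ij}(I_i,I_j)$. Suppose that the $U_{i1}$ have a common continuous distribution function $H$, and that each exit is a dropout with probability $\gamma$, independently of its time. Then $K_i=(1-\gamma)H$ and $R_i=\gamma H$. For $\mathbf c=\mathbf e_1-\mathbf e_2$ we get $A_1=d\cdot H$, $A_2=-(1-\gamma)d\cdot H$ and $A_i=\gamma H$ for $i\ge3$. Formula (5) gives the sharp bound

$$
|\tilde p_1-\tilde p_2|\le\frac\gamma2+\frac{d-2}{2d}\,\gamma^2,
$$

whereas the pairwise bound is $\gamma(d-1)/d$. In a $2\times3$ design with 10% dropout, these are $0.053$ and $0.083$.

**The colon cancer study.** At $\tau=2173$ days, Dobler and Pauly (2020) report

$$
\widehat{\mathbf p}=(0.475,\ 0.459,\ 0.581,\ 0.483,\ 0.501,\ 0.501)'
$$

and reject equality of the truncated effects. For $\mathbf q=\frac12\mathbf 1_6$, the left side of (6) is at most $0.083$. If all six survival probabilities at $\tau$ are at least $0.45$, the right side is at least $5\cdot0.45^2/12>0.084$ for every non-empty proper subset $B$. We have not recomputed these probabilities. The calculation shows that, at such survival levels, truncated effects of the reported size are compatible with equal untruncated effects, whatever the sample size.

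## 6 Discussion

We have determined the joint identified set of the untruncated concordance effects, up to its relative boundary, under arbitrary right-censoring and more generally under laminar censoring. Convexity reduces every factorial hypothesis to bounds on single contrasts, and these bounds are explicit. The resulting tests need neither a copula nor a common horizon.

Some limitations remain. The coverage statement is asymptotic and pointwise in the underlying distribution, and we have not studied small samples by simulation. When $r>1$ and $\mathcal P$ is large, the Scheffé calibration can be conservative. Finally, for crossing intervals, as produced by individual visit schedules, Theorem 2 shows that contrast bounds cannot describe the identified set in general. We do not have a description for that case.

## Appendix

## A Proofs

### Proof of Lemma 1

a) Let $I,J$ be nested or disjoint, let $t\in I$ and $s\in J$, and write $k=k_{ij}$. We claim that

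$$
k(t,J)+k(I,s)-k(I,J)=
\begin{cases}
|c_i-c_j|&\text{if }I,J\text{ are open and }t,s\in I\cap J,\\
k(t,s)&\text{otherwise.}
\end{cases}\tag{8}
$$

If $I$ and $J$ are disjoint, all three terms on the left equal $k(t,s)$. If $J=\{s\}$, the last two terms cancel and the first is $k(t,s)$. The case $I=\{t\}$ is symmetric.

It remains to consider open intervals with, say, $J\subset I$. Then $I$ contains points on both sides of $s$, so $k(I,s)=k(I,J)=|c_i-c_j|$. If $t\in J$, we likewise have $k(t,J)=|c_i-c_j|$. If $t\notin J$, then $\operatorname{sgn}(t-\cdot)$ is constant on $J$, and $k(t,J)=k(t,s)$. This proves (8).

By independence and $k_{ji}(s,t)=k_{ij}(t,s)$,

$$
\ell_{\mathbf c}=\tfrac12\mathbf c'\mathbf 1_d+\frac1{2d}\sum_{i<j}E\big[k_{ij}(T_i,I_j)+k_{ij}(I_i,T_j)-k_{ij}(I_i,I_j)\big].\tag{9}
$$

By (8), each bracket is at least $k_{ij}(T_i,T_j)$, and it is larger only on an event defining an inversion. Comparison with (3) gives a).

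b) The functions $\overline\sigma_l(t)=E\sup_{s\in I_l}\operatorname{sgn}(t-s)$ and $\underline\sigma_l(t)=E\inf_{s\in I_l}\operatorname{sgn}(t-s)$ are bounded and non-decreasing, and

$$
\psi_i=\sum_{l=1}^d\big[\max(c_i-c_l,0)\,\overline\sigma_l+\min(c_i-c_l,0)\,\underline\sigma_l\big].
$$

All coefficients are non-decreasing in $c_i$. Hence $\psi_i-\psi_j$ is a non-negative combination of non-decreasing functions.

c) Bounded variation follows from the last display. For fixed $J$, the step function $k_{ij}(\cdot,J)$ has at most one discontinuity. There it equals the mean of its one-sided limits if $J$ is a singleton, and their minimum if $J$ is open. Dominated convergence gives $\psi_i\le\psi_i^\pm$. ∎

### Proof of Theorem 1

Since $\ell_{\mathbf c}\le h(\mathbf c)$, Lemma 1a) gives $\Theta\subset\mathcal P$. In Steps 1 to 3 we assume that $\boldsymbol\pi$ is carried by a *finite* laminar family and construct a convex subset of $\Theta$ with support function $h$. Step 4 removes the finiteness assumption.

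Let $\mathcal V$ be the set of pairs $v=(i,J)$ with $J$ open and $m_v=P(I_i=J)>0$. Let $\mathcal M$ be the convex set of families $\mu=(\mu_v)_{v\in\mathcal V}$ in which $\mu_{(i,J)}$ is an atomless measure on $J$ with mass $m_{(i,J)}$. Each $\mu\in\mathcal M$ defines a completion through $P(I_i=J,\,T_i\in\cdot\,)=\mu_{(i,J)}$. We write $\tilde{\mathbf p}(\mu)$ and $\ell_{\mathbf c}(\mu)$ accordingly, and note that $\ell_{\mathbf c}$ is affine on $\mathcal M$.

**Step 1: completions with a common benchmark.** Fix $\mu\in\mathcal M$, put $M=\sum_v\mu_v$, and let

$$
\mathcal M_\mu=\Big\{\nu\in\mathcal M:\ \sum_v\nu_v=M\Big\}.
$$

Identify $\nu$ with its densities $\mathrm d\nu_v/\mathrm dM\in[0,1]$. Then $\mathcal M_\mu$ is a closed, bounded and convex subset of $L^2(M)^{\mathcal V}$, hence weakly compact. All its members have the same $\bar S$. By the first expression in (1), $\tilde{\mathbf p}$ is therefore affine and weakly continuous on $\mathcal M_\mu$. Thus $\tilde{\mathbf p}(\mathcal M_\mu)$ is compact and convex. We claim that

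$$
\max_{\nu\in\mathcal M_\mu}\mathbf c'\tilde{\mathbf p}(\nu)\ge\ell_{\mathbf c}(\mu)\qquad\text{for every }\mathbf c.\tag{10}
$$

Among the maximizers of $\ell_{\mathbf c}$ on $\mathcal M_\mu$, choose $\nu$ to maximize $\sum_ic_iE\arctan T_i$. This is possible because both functionals are weakly continuous.

Suppose that $\nu$ has a $\mathbf c$-inversion. Since the measures are atomless, there are $v=(i,I)$ and $w=(j,J)$ with $c_i>c_j$, and a rational $x$, such that

$$
\nu_v\big(I\cap J\cap(0,x)\big)>0,\qquad\nu_w\big(I\cap J\cap(x,\infty)\big)>0 .
$$

Restricting to these two sets and scaling down gives measures $\rho\le\nu_v$ and $\rho'\le\nu_w$ of equal positive mass. Replace $\nu_v$ by $\nu_v-\rho+\rho'$, and $\nu_w$ by $\nu_w-\rho'+\rho$. The new family lies in $\mathcal M_\mu$. By Lemma 1b), $\ell_{\mathbf c}$ changes by

$$
\frac1{2d}\int(\psi_i-\psi_j)\,\mathrm d(\rho'-\rho)\ge0 .
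$$

The second functional changes by $(c_i-c_j)\int\arctan\,\mathrm d(\rho'-\rho)>0$. This contradicts the choice of $\nu$. Lemma 1a) now gives $\mathbf c'\tilde{\mathbf p}(\nu)=\ell_{\mathbf c}(\nu)\ge\ell_{\mathbf c}(\mu)$, which proves (10).

**Step 2: convexity.** Let $Q=\tilde{\mathbf p}(\mathcal M)\subset\Theta$. Take $\mu^0,\mu^1\in\mathcal M$ and $\theta\in[0,1]$, and put

$$
\mathbf q=(1-\theta)\tilde{\mathbf p}(\mu^0)+\theta\tilde{\mathbf p}(\mu^1),\qquad\mu=(1-\theta)\mu^0+\theta\mu^1 .
$$

By Lemma 1a) and (10), every $\mathbf c$ satisfies

$$
\mathbf c'\mathbf q\le(1-\theta)\ell_{\mathbf c}(\mu^0)+\theta\ell_{\mathbf c}(\mu^1)=\ell_{\mathbf c}(\mu)\le\max_{\nu\in\mathcal M_\mu}\mathbf c'\tilde{\mathbf p}(\nu).
$$

Hence no hyperplane strictly separates $\mathbf q$ from the compact convex set $\tilde{\mathbf p}(\mathcal M_\mu)$, and $\mathbf q$ belongs to this set. So $Q$ is convex.

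**Step 3: the support function.** Lemma 1a) and (10) give $\sup_{\mathbf q\in Q}\mathbf c'\mathbf q=\sup_{\mathcal M}\ell_{\mathbf c}\le h(\mathbf c)$. For each $v=(i,J)$, choose $t_v\in J$ and let $\mu_v$ be uniform on $(t_v-\varepsilon,t_v+\varepsilon)$ with mass $m_v$. By Lemma 1c), as $\varepsilon\downarrow0$,

$$
\int\psi_i\,\mathrm d\mu_v\to m_v\psi_i^\pm(t_v)\ge m_v\psi_i(t_v).
$$

The points $t_v$ are arbitrary, so $\sup_{\mathcal M}\ell_{\mathbf c}=h(\mathbf c)$.

**Step 4: general laminar laws.** Consider the grid $\{m2^{-n}:m=0,\dots,n2^n\}$. For $I=(a,b)$, let $I^n$ be the largest non-empty open subinterval of $I$ with endpoints in the grid. If there is none, let $I^n=\{\min(a+1,(a+b)/2)\}$. Singletons are left unchanged.

The law $\boldsymbol\pi^n$ of the sets $I_i^n$ is carried by a finite laminar family. Denote its associated objects by $\psi_i^n$, $h_n$ and $Q_n$. A completion of $\boldsymbol\pi^n$ yields one of $\boldsymbol\pi$ with the same effects: draw $I_i$, and then draw $T_i$ given $I_i^n\subset I_i$. Thus $Q_n\subset\Theta\subset\mathcal P$.

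Every point of $I$ lies in $I^n$ for all large $n$, and $k_{ij}$ takes finitely many values. Hence $k_{ij}(t,J^n)\to k_{ij}(t,J)$ and $k_{ij}(I^n,J^n)\to k_{ij}(I,J)$. It follows that $\psi_i^n\to\psi_i$ pointwise. As $\psi_i^n\le\psi_i$, we also get $\sup_{I^n}\psi_i^n\to\sup_I\psi_i$. These suprema are measurable, being lower semicontinuous in the endpoints of an open interval. Dominated convergence gives $h_n\to h$ pointwise.

Therefore $h$ is finite and sublinear, and it is the support function of the compact convex set $\mathcal P$. Pointwise convergence of finite convex functions is uniform on compact sets (Rockafellar, 1970, Theorem 10.8).

Let $\mathbf q\in\operatorname{ri}\mathcal P$, and let $L_0$ be the linear space parallel to the affine hull of $\mathcal P$. If $L_0=\{\mathbf 0\}$, there is nothing to prove. Otherwise $h(\mathbf c)-\mathbf c'\mathbf q$ is positive and bounded away from zero on the unit sphere of $L_0$. For large $n$ we thus have $\mathbf c'\mathbf q<h_n(\mathbf c)$ on this sphere. If $\mathbf q$ were not in the convex set $Q_n$, separation within the affine hull would give a unit vector $\mathbf c\in L_0$ with $\mathbf c'\mathbf q\ge h_n(\mathbf c)$. Hence $\mathbf q\in Q_n\subset\Theta$. ∎

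### Proof of Theorem 2

The laminar case follows from Theorem 1. For $d=2$, mixing completions shows that $\Theta$ is a connected subset of a line. Two cases remain.

**Crossing intervals with $d\ge4$.** If $\mathcal J$ is not laminar, it contains $(a_1,b_1)$ and $(a_2,b_2)$ with $a_1<a_2<b_1<b_2$. Take

$$
I_1=(a_1,b_1),\qquad I_2=(a_2,b_2),\qquad I_3=\{a_2\},\qquad I_4=\dots=I_d=\{b_1\}.
$$

Write $\sigma_{ij}=E\operatorname{sgn}(T_i-T_j)$ and $x_i=2d(\tilde p_i-\frac12)$. Then

$$
x_1=\sigma_{12}+\sigma_{13}-(d-3),\qquad x_3=-\sigma_{13}-(d-2),\qquad x_4=2-\sigma_{24}.
$$

So $(\sigma_{12},\sigma_{13},\sigma_{24})$ is an affine function of $\tilde{\mathbf p}$. It equals $(1,1,-1)$ if $T_2<T_1$ almost surely. It equals $(-1,-1,1)$ if $T_1<a_2$ and $T_2>b_1$ almost surely. In every completion, however, independence gives

$$
\frac{1+\sigma_{12}}2\le P(T_1\ge T_2)\le P(T_1>a_2)\,P(T_2<b_1)\le\frac{(1+\sigma_{13})(1-\sigma_{24})}4 .
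$$

This closed condition excludes the midpoint $(0,0,0)$, so the closure of $\Theta$ is not convex.

**Arbitrary intervals with $d=3$.** Suppose that $\mathbf q$ lies in the closed convex hull of $\Theta$ but has distance $\varepsilon>0$ from $\Theta$. Let $\mathbb S$ be the unit circle in the plane $\mathbf 1_3^\perp$.

Exhaust each $I$ measurably by increasing non-empty compact intervals $I^{[n]}$, and let $\Theta_n$ be the set of effects of completions with $T_i\in I_i^{[n]}$. Projecting $T_i$ onto $I_i^{[n]}$ shows that $\bigcup_n\Theta_n$ is dense in $\Theta$. By Dini's theorem we can fix $n$ such that

$$
\sup_{\mathbf x\in\Theta_n}\mathbf c'\mathbf x>\mathbf c'\mathbf q-\varepsilon\qquad\text{for all }\mathbf c\in\mathbb S .
$$

Let $\mathcal F_i$ be the convex set of admissible laws of $T_i$ for this $n$. The endpoints of $I_i^{[n]}$ provide a stochastically largest and a stochastically smallest member.

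The circle is the union of six arcs $\{c_i\ge c_j\ge c_l\}$. On such an arc, (3) shows that $\mathbf c'\tilde{\mathbf p}$ does not decrease if $T_i$ is given its largest law and $T_l$ its smallest. Fix these two laws. Then $\tilde{\mathbf p}$ is affine in the law $F_j$ of $T_j$, so

$$
\Gamma(\mathbf c)=\{F_j\in\mathcal F_j:\ \mathbf c'\tilde{\mathbf p}>\mathbf c'\mathbf q-\varepsilon\}
$$

is non-empty and convex. Each $F_j$ belongs to $\Gamma(\mathbf c)$ for a relatively open set of $\mathbf c$. At the endpoint with $c_j=c_i$ the largest law belongs to $\Gamma(\mathbf c)$, and at the endpoint with $c_j=c_l$ the smallest one does. A finite partition of unity therefore gives a selection from $\Gamma$ that is continuous in total variation and takes these values at the endpoints.

The resulting triples of laws agree at the common endpoints of adjacent arcs. They form a loop $\mathbf F:\mathbb S\to\mathcal F_1\times\mathcal F_2\times\mathcal F_3$.

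Put $f(\mathbf c)=\tilde{\mathbf p}(\mathbf F(\mathbf c))-\mathbf q\in\mathbf 1_3^\perp$. Since $\|f(\mathbf c)\|\ge\varepsilon$ and $\mathbf c'f(\mathbf c)>-\varepsilon$, the segment from $\mathbf c$ to $f(\mathbf c)$ never meets the origin. So $f$ is homotopic to the identity of $\mathbb S$ in the punctured plane. On the other hand, $\mathbf F$ contracts to a point within the convex set $\mathcal F_1\times\mathcal F_2\times\mathcal F_3$, on which $\tilde{\mathbf p}\ne\mathbf q$. Thus $f$ is also null-homotopic in the punctured plane, a contradiction. ∎

### Proof of Remark 1

Take $\tau=2$ and

$$
I_1=(0,\infty),\qquad I_2=(1,\infty),\qquad I_3=\{1\},\qquad I_4=(2,\infty).
$$

Define $\sigma_{ij}$ and $x_i$ as in the previous proof, but for the times $T_i\wedge2$. With $y_i=P(T_i\ge2)$,

$$
x_2=y_2-\sigma_{12},\qquad x_3=-\sigma_{13}-2,\qquad x_4=3-y_1-y_2 .
$$

Hence $(x_2,\sigma_{13},y_1+y_2)$ is affine in $\mathbf p$. It equals $(2,-1,1)$ if $T_1<1$ and $T_2\ge2$, and it equals $(-1,1,1)$ if $T_2<2\le T_1$. The midpoint is $(\frac12,0,1)$.

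With $m=P(T_1>1)$, every completion satisfies

$$
y_1\le m\le\frac{1+\sigma_{13}}2,\qquad1+\sigma_{12}\le2m(1-y_2)+y_1y_2 .
$$

These inequalities persist in limits. If $\sigma_{13}=0$ and $y_1+y_2=1$, they give $y_1\le m\le\frac12\le y_2$, and hence $x_2\ge\frac32y_2\ge\frac34$. The midpoint is therefore not in the closure. ∎

### Proof of Corollary 1

We have $k_{ij}(t,(s,\infty))=-(c_i-c_j)+2(c_i-c_j)^+1\{t>s\}$. Together with the formula for singletons, this gives

$$
\psi_i(t+)=2A_i(t)-\sum_j(c_i-c_j).
$$

By Lemma 1c), $\sup_{t>u}\psi_i(t)=\sup_{t\ge u}\psi_i(t+)$.

Consider the completion with $T_i=u+\varepsilon$ whenever $I_i=(u,\infty)$, and let $\ell^0$ be the limit of its $\ell_{\mathbf c}$ as $\varepsilon\downarrow0$. Then

$$
h(\mathbf c)-\ell^0=\frac1d\sum_i\int\Big(\sup_{t\ge u}A_i(t)-A_i(u)\Big)\,\mathrm dR_i(u).
$$

We evaluate $\ell^0$ from (8) and (9), writing $U_i=\inf I_i$. If $U_i\ne U_j$, the bracket in (9) tends to $k_{ij}(U_i,U_j)$. If $U_i=U_j$, it equals

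- $|c_i-c_j|$ when both sets are open,
- $c_i-c_j$ when only $I_i$ is open, and $c_j-c_i$ when only $I_j$ is open,
- $0$ when both are singletons.

Summing over pairs yields

$$
\ell^0=\mathbf c'\mathbf p^U+\frac1{2d}\sum_i\int\Delta A_i\,\mathrm dR_i .
$$

Since $A_i-\frac12\Delta A_i=A_i^\pm$, formula (5) follows. ∎

### Proof of Corollary 2

Here $\mathbf p^U=\mathbf p$, $R_i=s_i1_{[\tau,\infty)}$ and $\Delta K_i(\tau)=0$, and $A_i$ is constant on $[\tau,\infty)$. Hence

$$
h(\mathbf c)=\mathbf c'\mathbf p+\frac1{2d}\sum_{i<j}|c_i-c_j|\,s_is_j,
$$

which is the support function of the stated sum of segments.

Choosing $\mathbf c=\pm\mathbf 1_d$ or the indicator vector of $B$ gives the stated constraints. Conversely, integrating (6) over the level sets $B=\{i:c_i>\theta\}$, $\theta\in\mathbb R$, gives $\mathbf c'\mathbf q\le h(\mathbf c)$.

Finally, $\mathcal P$ is the closure of $\Theta$ and is symmetric about $\mathbf p$. The minimax property follows from $\max(\|\mathbf p+\mathbf y-\mathbf x\|,\|\mathbf p-\mathbf y-\mathbf x\|)\ge\|\mathbf y\|$. ∎

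### Proof of Lemma 2

a), b) We drop the group index and write $F=1-S$. With $H(x,t)=P(X\le x,\ \delta=1,\ T\le t)$, independence of $C$ gives

$$
F(t)=\int_{[0,\tau]}\frac{H(\mathrm dx,t)}{G(x-)} .
$$

The estimator $\check F$ is the same functional of the empirical version of $H$ and of $\widehat G$. All empirical processes involved are indexed by VC classes, so they and their bootstrap versions converge weakly.

By (7), the probability $P(U>t,\ C\ge t)$ is bounded away from zero on $[0,\tau)$. There, $\widehat G$ is a Hadamard-differentiable functional of the empirical distribution; see van der Vaart and Wellner (1996, Section 3.9).

The map $(H,B)\mapsto\int B(x)H(\mathrm dx,\cdot)$ is Hadamard-differentiable at $B=1/G(\cdot-)$ in the supremum norm, by the argument of their Lemma 3.9.17. Indeed, the linear terms are continuous by integration by parts. The remainder has the form $\int b_n(x)(H_n-H)(\mathrm dx,t)$, where $b_n\to b$ and $H_n\to H$ uniformly, and all $H_n(\cdot,t)$ have variation at most one. Approximating $b$ uniformly by step functions shows that it tends to zero uniformly in $t$. The same argument applies to $(F_i,F_j)\mapsto\int F_j^\pm\,\mathrm dF_i$.

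The functional delta method and its bootstrap version (their Theorems 3.9.4 and 3.9.11) now give b). Replacing the event $\{T\le t\}$ in $H$ by $\{U\le t,\,T\le D\}$ or $\{U\le t,\,T>D\}$ gives a).

c) Put $g_i=\frac1d\sum_j(c_i-c_j)F_j^\pm$. By (3),

$$
\mathbf c'\boldsymbol\Sigma\mathbf c=\sum_i\lambda_i^{-1}\operatorname{Var}\xi_i,
$$

where $\xi_i$ is the influence function of $\int g_i\,\mathrm d\check F_i$. It is the sum of $\delta g_i(T)/G(U-)-Eg_i(T)$ and a contribution from $\widehat G$. The latter is the integral of a deterministic function with respect to

$$
1\{U>s\}\big(\mathrm d1\{C\le s\}-1\{C\ge s\}\,\mathrm d\Lambda^C(s)\big),
$$

where $\Lambda^C$ is the cumulative hazard of $C$. It has conditional mean zero given $(T,D)$. Thus $E(\xi_i\mid T,D)=g_i(T)-Eg_i(T)$, and $\operatorname{Var}\xi_i\ge\operatorname{Var}g_i(T_{i1})$.

Suppose that $\mathbf c'\boldsymbol\Sigma\mathbf c=0$ and $c_i=\max_lc_l>\min_lc_l=c_j$. All summands of $g_i$ are non-decreasing, and $g_i(T_{i1})$ is degenerate. Hence $F_j^\pm(T_{i1})=F_j^\pm(T_{i2})$ almost surely, which implies

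$$
P(T_{i1}\le T_{j1}<T_{i2})=0 .
$$

All summands of $g_j$ are non-increasing, so likewise $P(T_{j1}\le T_{i1}<T_{j2})=0$. These two events cover $\{T_{i1}\vee T_{j1}\le t_0<T_{i2}\wedge T_{j2}\}$, which has positive probability by (7). This is a contradiction. ∎

### Proof of Theorem 3

a) Since $T_{ik}\in I_{ik}$, the vector $\check{\mathbf p}^*$ belongs to a completion of $\boldsymbol\pi^*$, outside an event of vanishing probability. Theorem 1 gives

$$
h^*(\mathbf c)\ge\mathbf c'\check{\mathbf p}^*\qquad\text{for all }\mathbf c .
$$

The law of $h^*$ is the same whether we condition on the observed data or on all triples (2).

By Lemma 2b), the conditional $\Phi(z)$-quantile of $\sqrt N\mathbf c'(\check{\mathbf p}^*-\check{\mathbf p})$ converges in probability to $z(\mathbf c'\boldsymbol\Sigma\mathbf c)^{1/2}$. The convergence is uniform on the unit sphere of $L$. To see this, pass to a subsequence along which the conditional laws converge almost surely, and consider unit vectors $\mathbf c_N\to\mathbf c$. The exceptional event does not affect these limits. Hence, uniformly on this sphere,

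$$
\sqrt N\big(u_N(\mathbf c)-\mathbf c'\check{\mathbf p}\big)\ge z(\mathbf c'\boldsymbol\Sigma\mathbf c)^{1/2}+o_p(1).\tag{11}
$$

By Lemma 2c), $\boldsymbol\Sigma$ is positive definite on $L$. Therefore

$$
\max_{\mathbf c\in L,\ \|\mathbf c\|=1}\frac{\sqrt N\,\mathbf c'(\tilde{\mathbf p}-\check{\mathbf p})}{(\mathbf c'\boldsymbol\Sigma\mathbf c)^{1/2}}\ \xrightarrow{d}\ \sqrt{\chi^2_r}.
$$

Since $\mathbf c'\mathbf T\tilde{\mathbf p}=\mathbf c'\tilde{\mathbf p}$ on $L$ and $u_N$ is positively homogeneous, the coverage bound follows. If all $R_i$ vanish, all $I_{ik}$ are singletons. Then $h^*(\mathbf c)=\mathbf c'\check{\mathbf p}^*$, and (11) holds with equality.

b) Let $\|\mathbf c\|\le1$. The integrands in (5), and those defining $\mathbf p^U$, are bounded and have total variation bounded in terms of $d$. They are also Lipschitz in $(K_j,R_j)_j$ for the supremum norm. Integration by parts shows that $h(\mathbf c)$ is Lipschitz in $(K_j,R_j)_j$, with a constant depending only on $d$.

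By Lemma 2a), the suprema of $|\widehat h-h|$ and $|h^*-h|$ over the unit ball are thus $O_p(N^{-1/2})$. By Markov's inequality, so is every fixed conditional quantile of the second supremum. This gives the assertion for $u_N$. Finally, every $\mathbf v\in CR_N$ satisfies

$$
\operatorname{dist}(\mathbf v,\mathbf T\mathcal P)=\sup_{\mathbf c\in L,\ \|\mathbf c\|\le1}\big(\mathbf c'\mathbf v-h(\mathbf c)\big)\le\sup_{\|\mathbf c\|\le1}|u_N(\mathbf c)-h(\mathbf c)| .
$$

This proves the last claim. ∎

### Proof of Corollary 3

The level follows from Theorem 3a). If $\mathbf 0\notin\mathbf C\mathcal P$, then $\eta=\operatorname{dist}(\mathbf 0,\mathbf T\mathcal P)>0$, and Theorem 3b) gives $\|\widehat{\mathbf v}\|\to\eta$ in probability. The projection property yields $\widehat h(-\widehat{\mathbf v})=-\|\widehat{\mathbf v}\|^2$. Hence $u_N(-\widehat{\mathbf v})\to-\eta^2<0$ in probability, which proves consistency.

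Linear maps commute with taking relative interiors of convex sets (Rockafellar, 1970, Theorem 6.6). If $\mathbf 0\in\operatorname{ri}(\mathbf C\mathcal P)$, there is thus a $\mathbf q\in\operatorname{ri}\mathcal P$ with $\mathbf C\mathbf q=\mathbf 0$. By Theorem 1, $\mathbf q$ is the effect vector of a completion. By the construction in Section 2, this completion defines a model that satisfies $H_0$ and (7) and has the same observable law as the given one. Every test has the same rejection probability in both models. ∎
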